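# Decentralized Variance Reduction under Bandwidth Constraints: From One Gomory–Hu Cluster to a Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyurin (2026) showed that, for nonconvex stochastic optimization on a bandwidth-limited graph, it is nearly optimal to run minibatch SGD on a single cluster of a Gomory–Hu tree. We ask whether the rest of the cluster hierarchy ever matters. It does when the gradient noise is Lipschitz in mean square. In this setting we determine the optimal time complexity on every graph, up to logarithmic factors, for small target error and large dimension. It is a minimum over chains of nested clusters of a maximum over scales, and the two cannot be exchanged. The lower bound counts bits and holds for all randomized protocols. As an application, a path with harmonically decreasing bandwidths makes nearly optimal use of a total bandwidth budget, while networks with only $r$ distinct min-cut values can lose a factor $n^{1/(2r)}$.

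## 1 Introduction

Let $n$ workers, joined by a connected graph, minimize a nonconvex function $f:\mathbb R^d\to\mathbb R$ from the starting point $x^0=0$. They must output an $\varepsilon$-stationary point, that is, a random $\bar x$ with $\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon$.

**Assumption 1.1.** The function $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$.

**Assumption 1.2** (Homogeneous setting). All workers draw independent samples $\xi$ from one distribution. For all $x$, we have $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 1.3** (Lipschitz noise). For some $\delta\in(0,\infty]$ and all $x,y$,
$$\mathbb E\big\|\nabla f(x;\xi)-\nabla f(y;\xi)-(\nabla f(x)-\nabla f(y))\big\|^2\le\delta^2\|x-y\|^2 .$$

For $\delta=\infty$ the last assumption is void, and we are in the setting of Tyurin (2026). For $\delta=L$ we obtain, up to a factor $\sqrt2$, the mean-squared smoothness that is standard in variance reduction. We write
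$$T:=L\Delta/\varepsilon,\qquad B:=\max\{1,\sigma^2/\varepsilon\}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

**Computation times.** Worker $i$ makes one oracle call at a time, and each call takes $h_i\in(0,\infty)$ seconds. A call draws a fresh $\xi$ and returns $\nabla f(\cdot\,;\xi)$ at one or two points, which are chosen when it starts.

**Communication times.** We use the graph-bandwidth model of Tyurin (2026), with bits as the unit. Edge $\{i,j\}$ has bandwidth $b_{ij}=b_{ji}$. In each direction, time is divided into slots of length $1/b_{ij}$. A slot carries one bit, chosen at its start and delivered at its end. Links and oracles operate concurrently, and all other local work is free.

A *protocol* is any rule by which each worker chooses its calls, its bits and its output from what it has received so far and from a shared random string.

**Clusters.** Let $\alpha(i,v)$ be the value of a minimum $i$–$v$ cut, with $\alpha(v,v)=\infty$. Define
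$$S_v(t):=\{i:\alpha(i,v)\ge d/t\},\qquad t_v(\beta):=\min\Big\{t>0:\sum_{i\in S_v(t)}\lfloor t/h_i\rfloor\ge\beta\Big\}.\tag{1}$$
The *cluster* $S_v(t)$ is the component of $v$ in a Gomory–Hu tree after the edges of weight below $d/t$ are deleted. As $t$ grows, these clusters form a chain from $\{v\}$ to $[n]$. One can think of $t_v(\beta)$ as the time worker $v$ needs to obtain a minibatch of size $\beta$. It is nondecreasing in $\beta$, and $t_v(k\beta)\le k\,t_v(\beta)$ for integers $k\ge1$.

### 1.1 Known methods

**Grace SGD** (Tyurin, 2026) selects one cluster and runs minibatch SGD on it. In our notation, and with a coordinate as the unit of communication, it takes $O(T\min_v t_v(B))$ seconds. For $\delta=\infty$ and $d\gtrsim T$, this is optimal up to a factor $\log^{14}(n+1)$ among zero-respecting methods with data-independent sparsifiers.

**Rennala MVR** (Tovmasyan et al., 2026) uses mean-squared smoothness when communication is free, so that all $t_v$ equal one function $t$. For $T\ge\sqrt B$, its time is $O(T\,t(\sqrt B))$. The accompanying lower bound is $\Omega(T\,t(B)/\sqrt B)$, and the gap is left open there.

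**Local variance reduction** (Murata and Suzuki, 2021; Patel et al., 2022) alternates between steps on one worker and corrections from all workers. It uses only the two ends of the chain $S_v(\cdot)$.

**Main problem:** Grace SGD computes an entire hierarchy of clusters and keeps one. *Is one cluster still enough under Assumption 1.3? If not, which part of the hierarchy determines the optimal time?*

### 1.2 Contributions

Let $J$ be the smallest integer $\ell\ge0$ with $4^\ell\delta^2/L^2\ge\sigma^2/\varepsilon$. For $0\le\ell\le J$, put
$$\beta_\ell:=\min\{\sigma^2/\varepsilon,\ 4^\ell\delta^2/L^2\},\qquad B_\ell:=\max\{1,\lceil\beta_\ell\rceil\}.$$
The answer is expressed by
$$\boxed{\ \theta^*:=\min_{v\in[n]}\ \max_{0\le\ell\le J}\ \frac{t_v(B_\ell)}{2^\ell}\ }\tag{2}$$

♠ We give a method, Ladder SGD, that assigns the levels of a nested variance-reduced estimator to a chain of clusters.

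**Theorem 1.4** (Upper bound). *Let Assumptions 1.1–1.3 hold, and let $d\ge n^3$ and $T\ge2^{J+1}$. Ladder SGD outputs an $\varepsilon$-stationary point within*
$$O\Big((J+1)\log(dT)\cdot\theta^*\,\frac{L\Delta}{\varepsilon}\Big)\ \text{seconds.}$$

♣ Our main result, Theorem 3.1, shows that no protocol improves on $\theta^*L\Delta/\varepsilon$ by more than a factor $O(\log^2T\log 2n)$. The proof uses a new hard function that is difficult at all scales at once.

♦ Exchanging the minimum and the maximum in (2) can change its value by a factor of order $n^{1/4}$. Moreover, two networks can have the same Grace SGD complexity at every noise level and still differ by this factor in $\theta^*$ (Section 4).

♥ We determine how a total bandwidth budget should be spent. For $\delta=\infty$, two distinct bandwidths suffice. For $\delta=L$, a nearly optimal network may need $\Omega(\log n/\log\log n)$ distinct min-cut values (Section 5).

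## 2 Ladder SGD: A Method with Near Optimal Time Complexity

In $2^\ell$ steps of length at most $\sqrt\varepsilon/L$, the iterate moves by at most $2^\ell\sqrt\varepsilon/L$. By Assumption 1.3, about $B_\ell$ samples estimate the resulting change of the gradient with variance $\varepsilon$. Large batches are therefore needed rarely and can be obtained from large, poorly connected clusters. Small batches are needed often and must be obtained nearby. The ratio $t_v(B_\ell)/2^\ell$ is the cost per step of scale $\ell$.

Fix a *pivot* $v$ that attains the minimum in (2), and let $S_\ell:=S_v(t_v(B_\ell))$. Let $K$ be the smallest multiple of $2^{J+1}$ with $K\ge512T$. Set
$$\hat B_\ell=2000(J+1)B_\ell,\quad \eta=\frac{\sqrt\varepsilon}{16L},\quad \gamma^2=\frac{\varepsilon}{500nd(J+1)},\quad G=\sqrt{2L\Delta}+LK\eta .$$
The word length is $q=\lceil\log_2\max\{4G/\gamma,\ 8K\sqrt d\}\rceil$.

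**Algorithm 1** (Ladder SGD). For $k=0,\dots,K-1$:

1. Let $\ell$ be the largest index in $\{0,\dots,J\}$ such that $2^\ell$ divides $k$. The pivot broadcasts $x^k$ to $S_\ell$. If $\ell<J$, it also broadcasts $x^{k-2^\ell}$.
2. The workers of $S_\ell$ make $\hat B_\ell$ calls in total. A call contributes $\nabla f(x^k;\xi)$ if $\ell=J$, and $\nabla f(x^k;\xi)-\nabla f(x^{k-2^\ell};\xi)$ otherwise.
3. Each worker divides its sum by $\hat B_\ell$ and rounds every coordinate, independently and without bias, to a neighboring multiple of $\gamma$. Let $c^k$ be the total of these vectors. A reduce operation gives the pivot $c^k$ modulo $\gamma2^q$.
4. Define $g^k=c^k$ if $\ell=J$, and $g^k=g^{k-2^\ell}+c^k$ otherwise. The pivot computes the representative $\hat g^k\in[-\gamma2^{q-1},\gamma2^{q-1})^d$ of $g^k$ modulo $\gamma2^q$.
5. The pivot rounds the coordinates of $\eta\hat g^k/\|\hat g^k\|$ toward zero to multiples of $\eta/(2\sqrt d)$, and subtracts the result from $x^k$ to obtain $x^{k+1}$. If $\hat g^k=0$, it does not move.

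The output is $x^k$, with $k$ uniform among the $K/2$ indices having the smallest $\|\hat g^k\|$.

Broadcast and reduce use Steiner tree packings, as in Grace SGD. The condition $d\ge n^3$ serves only to make splitting the vectors and filling the pipelines cheap. The estimator itself is known: it is nested variance reduction (Zhou et al., 2020) with a binary-tree schedule (Asi et al., 2021; Arora et al., 2023) and normalized steps (Fang et al., 2018).

## 3 Lower Bound

**Theorem 3.1** (Lower bound). *There are universal constants $c,C>0$ with the following property. Suppose that*
$$T\ge3,\qquad T/\log T\ge C\,2^J\log(2n),\qquad d\ge C\log T\,\log(nTB).$$
*Consider any connected graph, any computation times, and any protocol in which each worker $i$ outputs a point $\bar x_i$ by time*
$$\frac{c}{\log^2T\,\log(2n)}\cdot\theta^*\,\frac{L\Delta}{\varepsilon}.$$
*Then there are a function and an oracle satisfying Assumptions 1.1–1.3 for which $\mathbb E\min_i\|\nabla f(\bar x_i)\|^2>\varepsilon$.*

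The condition on $T$ holds for all sufficiently small $\varepsilon$, because $2^J=O(1+\sigma L/(\delta\sqrt\varepsilon))$. The theorem permits data-dependent compression, network coding and arbitrary query points, and it needs only polylogarithmic dimension. For $\delta=\infty$ we have $J=0$ and $\theta^*=\min_vt_v(B)$, so it also extends the near-optimality of Grace SGD to all protocols.

The main difficulty is the order of the minimum and the maximum. The usual way to impose Assumption 1.3 is to stretch a hard chain by one fixed factor (Arjevani et al., 2023). A protocol can then use the cluster that is best for this one scale, which leads to $\max_\ell\min_v$. To obtain $\min_v\max_\ell$, a single function must slow down each cluster at its own worst scale, even if the protocol moves the iterate between clusters. The proof is in Appendix C. We do not claim that the logarithmic factors are sharp.

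## 4 Examples with Different Graph Structures

In this section $\delta=L$ and $\sigma^2\ge\varepsilon$. The two properties of $t_v$ stated after (1) give
$$\theta^*\asymp\min_v\max_{1\le\beta\le B}\frac{t_v(\beta)}{\sqrt\beta}.\tag{3}$$

**Example: one worker.** Here $\theta^*\asymp h\sqrt B$. This gives the rate $hL\Delta\sigma/\varepsilon^{3/2}$ of Fang et al. (2018) and Arjevani et al. (2023).

**Example: star, ring, torus and all-to-all.** Suppose that $h_i=h$ and that all pairwise minimum cuts equal $w$. Then $t_v(\beta)\asymp\min\{h\beta,\ d/w+h+h\beta/n\}$, and
$$\theta^*\asymp h+\frac{h\sqrt B}{n}+\min\Big\{h\sqrt B,\ \sqrt{hd/w}\Big\}.\tag{4}$$
For the lower estimate, test (3) at $\beta=B$ and at $\beta=\min\{B,1+d/(wh)\}$. For the upper estimate, use $\min\{h\sqrt\beta,(d/w+h)/\sqrt\beta\}\le\sqrt{h(d/w+h)}$. Thus the communication term $d/w$ of Grace SGD is replaced by its geometric mean with $h$.

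**Example: two sites.** Let $B$ be a perfect square. One site is a single worker $0$ with $h_0=1$. The other has $B$ workers with $h_i=\sqrt B$, joined by a path of bandwidth $d$. A link of bandwidth $d/\tau$ joins the sites, where $\tau\in\{\sqrt B,B\}$. For $1\le\beta\le B$,
$$t_0(\beta)=\min\{\lceil\beta\rceil,\tau\},\qquad t_v(\beta)=\sqrt B\quad(v\ne0).$$
Hence $\theta^*\asymp\sqrt\tau$, which is $B^{1/4}$ for the faster link and $B^{1/2}$ for the slower one.

For both links, $\min_vt_v(\beta)=\min\{\lceil\beta\rceil,\sqrt B\}$ when $\beta\le B$, and $\min_vt_v(\beta)\asymp\beta/\sqrt B$ when $\beta>B$. So the two networks have the same Grace SGD complexity at every noise level, up to constants. Exchanging the minimum and the maximum in (3) would give $B^{1/4}$ for both.

**Example: free communication.** Now every cluster is $[n]$, and $\theta^*\asymp\max_{\beta\le B}t(\beta)/\sqrt\beta$. Theorem 3.1 still applies, since its proof then has a single part and counts no transmitted bits. This closes the gap of Tovmasyan et al. (2026) up to logarithms, in the regime of Theorem 3.1. For the workers of the previous example, their bounds per step are $\Omega(1)$ and $O(B^{1/2})$, whereas $\theta^*\asymp B^{1/4}$.

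## 5 Trade-offs in the Allocation of Bandwidth

Let $n\ge2$, $h_i=h$ and $\sigma^2\ge\varepsilon$. Suppose that we may choose any connected graph whose bandwidths sum to at most $W$.

**Corollary 5.1** (Proof in Appendix B.2). *Let $\delta=L$. Every such graph satisfies*
$$\theta^*\gtrsim h+\frac{h\sqrt B}{n}+\min\Big\{h\sqrt B,\ \sqrt{hd/W}\Big\}.$$
*The path with $b_{k,k+1}$ proportional to $1/k$ attains this bound up to a factor $O(\sqrt{\log n})$.*

Take $W=nb$. By (4), the uniform path has communication term $\sqrt{hd/b}$, which does not improve with $n$. This parallels the result of Tyurin (2026) for sparse graphs. The harmonic path has the same edges and the same budget, but its communication term is $\sqrt{hd\log n/(nb)}$. The full gain requires a deep hierarchy.

**Corollary 5.2** (Proof in Appendix B.2). *Let $\delta=L$, $d/W=h$ and $B=n^2$. Among graphs whose Gomory–Hu tree has at most $r$ distinct weights,*
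$$h\,n^{1/(2r)}\lesssim\inf\theta^*\lesssim\sqrt r\,h\,n^{1/(2r)}.$$
*The harmonic path has $\theta^*\lesssim h\sqrt{\log n}$. In contrast, for $\delta=\infty$ and any $W$ and $B$, two distinct weights suffice to come within a factor $4$ of any given graph.*

In particular, bringing $\theta^*$ within a factor $\operatorname{polylog}n$ of its best value requires $r=\Omega(\log n/\log\log n)$ in this regime.

## 6 Related Work

**Classical theory.** Carmon et al. (2020) and Arjevani et al. (2023) proved the optimal oracle complexities for one worker. We borrow hidden random directions and the map $y\mapsto y/\sqrt{1+\|y\|^2}$ from the former. From the latter we borrow Bernoulli masking and the relation between the length of a link in the chain and its noise.

**Time complexities.** Under bounded variance alone, optimal times are known for free communication (Tyurin and Richtárik, 2023), for graphs on which whole vectors are sent (Tyurin and Richtárik, 2024), and for stars with sparsification (Tyurin et al., 2024; Tyurin, 2025). The closest work is Tyurin (2026), from which we take the model, the clusters and the use of Steiner packings. Our heavy-path decomposition (Sleator and Tarjan, 1983) plays the role of the leaf-branch peeling in that paper. Begunov and Tyurin (2026) obtain faster rates on stars under a different assumption, which restricts how the Hessian of $f$ varies.

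**Bit complexity.** Counting bits in optimization goes back to Tsitsiklis and Luo (1987). Encoding arguments are standard in such bounds and in memory lower bounds (Marsden et al., 2022). Our function reuses its variables as a counter does, in the spirit of Klee and Minty (1972).

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Arora, Bassily, González, Guzmán, Menart, Ullah (2023). Faster rates of convergence to stationary points in differentially private optimization. *ICML.*
- Asi, Feldman, Koren, Talwar (2021). Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML.*
- Begunov, Tyurin (2026). Scalable distributed stochastic optimization via bidirectional compression: beyond pessimistic limits. arXiv:2605.07795.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
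- Fang, Li, Lin, Zhang (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS.*
- Gomory, Hu (1961). Multi-terminal network flows. *J. SIAM.*
- Klee, Minty (1972). How good is the simplex algorithm? *Inequalities III.*
- Lau (2004). An approximate max-Steiner-tree-packing min-Steiner-cut theorem. *FOCS.*
- Marsden, Sharan, Sidford, Valiant (2022). Efficient convex optimization requires superlinear memory. *COLT.*
- Murata, Suzuki (2021). Bias-variance reduced local SGD for less heterogeneous federated learning. *ICML.*
- Patel, Wang, Woodworth, Bullins, Srebro (2022). Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS.*
- Sleator, Tarjan (1983). A data structure for dynamic trees. *J. Comput. Syst. Sci.*
- Tovmasyan, Maranjyan, Richtárik (2026). Rennala MVR: improved time complexity for parallel stochastic optimization via momentum-based variance reduction. arXiv:2605.08871.
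- Tsitsiklis, Luo (1987). Communication complexity of convex optimization. *J. Complexity.*
- Tyurin (2025). Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.
- Tyurin (2026). Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.
- Tyurin, Pozzi, Ilin, Richtárik (2024). Shadowheart SGD. arXiv:2402.04785.
- Tyurin, Richtárik (2023). Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387.
- Tyurin, Richtárik (2024). On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218.
- Zhou, Xu, Gu (2020). Stochastic nested variance reduction for nonconvex optimization. *JMLR.*

## A Results from Graph Theory

Write $\operatorname{cut}(U)$ for the total bandwidth of the edges with exactly one endpoint in $U$.

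**Theorem A.1** (Gomory and Hu, 1961). *There is a weighted tree on $[n]$ such that $\alpha(i,v)$ is the smallest weight on the tree path from $i$ to $v$. The weight of each tree edge equals $\operatorname{cut}(U)$, where $U$ is either component left by deleting that edge.*

In particular, any two clusters are nested or disjoint.

**Theorem A.2** (Lau, 2004). *If every cut of a multigraph that separates two vertices of $S$ has at least $26k$ edges, then there are $k$ edge-disjoint trees that each contain $S$.*

The next lemma is the AllReduce of Tyurin (2026), with bits and pipeline delays counted.

**Lemma A.3.** *Let $d\ge n^3$ and $q\ge2$. In $O(qt)$ seconds, worker $v$ can broadcast $d$ words of $q$ bits to $S_v(t)$. In the same time it can obtain the coordinatewise sum, modulo $2^q$, of vectors held by $S_v(t)$.*

*Proof.* Assume $|S_v(t)|\ge2$, and put $b_0=d/(27n^2t)$. Replace each edge $e$ by $\lfloor b_e/b_0\rfloor$ copies. A cut that separates $S_v(t)$ has value at least $d/t$, so it contains at least $27n^2-n^2$ copies. Theorem A.2 gives $n^2$ edge-disjoint trees, which we root at $v$.

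Divide time into rounds of length $2q/b_0$. An edge with $k\ge1$ copies has at least $2kq-2\ge kq$ complete slots in a round, so each copy can carry one word per round. Assign at most $\lceil d/n^2\rceil$ coordinates to each tree. A pipelined broadcast or summation takes at most $\lceil d/n^2\rceil+n\le3d/n^2$ rounds, which is $O(qt)$ seconds. ∎

## B Upper Bounds

### B.1 Proof of Theorem 1.4

**(Estimation error).** If iteration $k$ has level $\ell<J$, then iteration $k-2^\ell$ has a higher level. Hence $g^k-\nabla f(x^k)$ is a sum of at most $J+1$ martingale differences, at most one from each level.

Every step has length at most $\eta$. By Assumptions 1.2 and 1.3, the conditional variance of a term of level $\ell$ is at most
$$\frac{\varepsilon\beta_\ell}{\hat B_\ell}+\frac{nd\gamma^2}{4}\le\frac{\varepsilon}{1000(J+1)}.$$
Thus $\mathbb E\|g^k-\nabla f(x^k)\|^2\le\varepsilon/1000$.

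Put $R=\gamma2^{q-1}$. Smoothness gives $\|\nabla f(x^k)\|\le G\le R/2$. In any coordinate where $\hat g^k\ne g^k$, the error of $g^k$ is at least $R/2$ and the error of $\hat g^k$ is at most $3R/2$. Therefore $e^k:=\hat g^k-\nabla f(x^k)$ satisfies $\mathbb E\|e^k\|^2\le9\varepsilon/1000$.

**(Iteration rate).** The rounded step $s^k=x^k-x^{k+1}$ satisfies $\|s^k\|\le\eta$ and $\langle\hat g^k,s^k\rangle\ge\eta\|\hat g^k\|/2$. So
$$f(x^{k+1})\le f(x^k)-\tfrac\eta2\|\hat g^k\|+\eta\|e^k\|+\tfrac L2\eta^2 .$$
Let $Y=\frac1K\sum_k\|e^k\|^2$. Summing over $k$ gives
$$\frac1K\sum_k\|\hat g^k\|\le\frac{2\Delta}{K\eta}+L\eta+2\sqrt Y\le\frac{\sqrt\varepsilon}{8}+2\sqrt Y .$$
On the selected half of the indices, each $\|\hat g^k\|$ is at most twice this bound, and the average of $\|e^k\|^2$ is at most $2Y$. Consequently
$$\mathbb E\|\nabla f(\bar x)\|^2\le\mathbb E\big[2(\sqrt\varepsilon/4+4\sqrt Y)^2+4Y\big]\le\varepsilon/4+68\,\mathbb EY\le\varepsilon .$$

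**(Time complexity).** Each coordinate of $x^k$ is $\eta/(2\sqrt d)$ times an integer of absolute value at most $2K\sqrt d$, so it fits in one word. Also $J+1\le q=O(\log(dT))$.

An iteration of level $\ell$ spends at most $2000(J+1)t_v(B_\ell)$ seconds on calls. By Lemma A.3, it spends $O(q\,t_v(B_\ell))$ seconds on communication. There are at most $K/2^\ell$ such iterations, and $K=O(T)$. The total time is
$$O\Big(qT\sum_{\ell=0}^J t_v(B_\ell)/2^\ell\Big)=O\big(q(J+1)\theta^*T\big).\qquad∎$$

### B.2 Proof of Corollaries 5.1 and 5.2

If $|S_v(t)|\ge2$, each member of $S_v(t)$ has incident bandwidth at least $d/t$. Hence
$$|S_v(t)|\le\max\{1,\ 2Wt/d\}.\tag{5}$$
It follows that $t_v(B)\ge\min\{hB,\sqrt{Bhd/(2W)}\}$. We also have $t_v(1)\ge h$ and $t_v(B)\ge hB/n$. By (3), this proves the lower bound in Corollary 5.1.

Next, consider a path with $b_{k,k+1}\ge W/(Ak)$ for all $k$. Then $|S_1(t)|\ge\min\{n,\max\{1,Wt/(Ad)\}\}$, so
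$$t_1(\beta)\lesssim h+h\beta/n+\min\{h\beta,\sqrt{\beta Ahd/W}\}.$$
Therefore
$$\theta^*\lesssim h+h\sqrt B/n+\min\{h\sqrt B,\sqrt{Ahd/W}\}.\tag{6}$$
The harmonic path has $A=\sum_{k<n}1/k$, which completes Corollary 5.1.

For the upper bound in Corollary 5.2, give edge $k$ the bandwidth $W/(rn^{i/r})$ when $n^{(i-1)/r}\le k<n^{i/r}$. This respects the budget, and (6) applies with $A=rn^{1/r}$.

For the lower bound, fix $v$. Its chain of clusters grows from size $1$ to size $n$ in at most $r$ jumps. Some jump goes from size $k$ to size $k'\ge n^{1/r}k$. For $t<hk'/2$, inequality (5) gives $|S_v(t)|\le k$, so the sum in (1) is less than $kk'$. Hence $t_v(kk')\ge hk'/2$. Since $kk'\le B$, the maximum in (3) is at least $\frac h2\sqrt{k'/k}\ge\frac h2n^{1/(2r)}$.

Finally, let $\delta=\infty$, and suppose a graph attains $\theta^*=t$ with a cluster of size $k$. If $k=1$, every graph does at least as well. Otherwise take a path whose first $k-1$ edges have bandwidth $W/(2k)$ and whose other edges have bandwidth $W/(2n)$. By (5), $W/(2k)\ge d/(4t)$. So this path has $\theta^*\le4t$. ∎

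## C Lower Bounds

### C.1 Proof sketch

The hard function is a binary counter in which each digit is changed by presenting a secret random vector, called a *key*. The key for digit $\ell$ acts over a distance $2^\ell$, so Assumption 1.3 allows it to be hidden in noise that takes about $B_\ell$ samples to remove. A key can be sampled only at points correlated with the previous key.

By (2), the workers split into clusters that are each slow at some digit. We assign a deadline to every cluster and key. If a cluster is the first to beat a deadline, we can reconstruct its query from far fewer bits than the key contains. This is exponentially unlikely.

### C.2 Full proof of Theorem 3.1

**(Step 1: The hard function).** Let $H$ be an integer, fixed in Step 2, and let $d_0=\lfloor d/(2H+2)\rfloor$. Split $x$ into $2H+2$ *registers* $x_r\in\mathbb R^{d_0}$, and ignore any remaining coordinates. For each height $\ell\in\{0,\dots,H\}$ there is a *middle* register and an *end* register, both of scale $m_r=2^\ell$. Put
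$$y_r=x_r/m_r,\qquad z_r=y_r/\sqrt{1+\|y_r\|^2}.$$

Take a complete binary tree of height $H$, whose leaves have height $0$. Each vertex has a *middle key* and an *end key*, assigned to the corresponding registers of its height. Order the keys recursively: left subtree, middle key, right subtree, end key. Call them $u_1,\dots,u_M$. Then $M<2^{H+2}$, and $u_M$ is the end key of the root.

The keys are independent and uniform on $\{\pm d_0^{-1/2}\}^{d_0}$. Let $r(j)$ and $\ell(j)$ be the register and the height of key $j$, and let
$$s_j=\langle z_{r(j)},u_j\rangle\in(-1,1).$$
We say that $x$ *holds* key $j$ if $s_j>1/12$.

Fix nondecreasing $C^\infty$ functions $\psi,\varphi:\mathbb R\to[0,1]$ such that

- $\psi=0$ on $(-\infty,1/6]$ and $\psi=1$ on $[1/4,\infty)$;
- $\varphi=0$ on $(-\infty,1/12]$ and $\varphi'\ge1$ on $[1/6,1/4]$.

Let $\nu$ be a vertex of height $\ell$, with children $\nu',\nu''$, middle key $j$ and end key $j'$. Put $a_\nu=\psi(s_j)$, $e_\nu=\psi(s_{j'})$ and $R_\ell=(3\ell+2)2^\ell$. Define recursively
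$$X_\nu=\Phi_{\nu'}+2^\ell e_{\nu'}(1+s_j),\qquad Y_\nu=\Phi_{\nu''}+2^\ell e_{\nu''}(1+s_{j'}),$$
$$\Phi_\nu=(1-e_\nu)\big[(1-a_\nu)X_\nu+a_\nu(R_\ell+Y_\nu)\big]+2R_\ell e_\nu+2^\ell\big(\varphi(s_j)+\varphi(s_{j'})\big).$$
A leaf is given two formal children with $\Phi=0$ and $e=1$. The hard function is
$$F(x)=-\Phi_{\rm root}+\sum_r\frac{m_r}{2}\big(\|y_r\|-1\big)_+^2 .$$

To unroll the recursion, define weights by $\pi_{\rm root}=1$ and
$$\pi_{\nu'}=\pi_\nu(1-e_\nu)(1-a_\nu),\quad \pi_{\nu''}=\pi_\nu(1-e_\nu)a_\nu,\quad w_j=\pi_{\nu'}e_{\nu'},\quad w_{j'}=\pi_{\nu''}e_{\nu''}.$$
With $\ell,j,j'$ in the first sum referring to $\nu$, we obtain
$$\Phi_{\rm root}=\sum_\nu\pi_\nu\Big[R_\ell\big((1-e_\nu)a_\nu+2e_\nu\big)+2^\ell\big(\varphi(s_j)+\varphi(s_{j'})\big)\Big]+\sum_{j=1}^M2^{\ell(j)}w_j(1+s_j).\tag{7}$$

**Lemma C.1** (Proof in Appendix C.3). *For every choice of the keys:*

*(a) $F(0)-\inf F\le6(H+1)2^H$.*

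*(b) If $x$ does not hold key $M$, then $\|\nabla F(x)\|>1/23$.*

*(c) For $j\ge2$, the product $w_j$ contains the factor $\psi(s_{j-1})$.*

*(d) $F$ is $L_0$-smooth for a universal constant $L_0\ge1$.*

**(Step 2: Stochastic oracle).** A sample $\xi$ consists of masks $\xi_j\in\{0,1\}^{d_0}$, one for each key. All entries are independent, and those of $\xi_j$ equal $1$ with probability $p_{\ell(j)}$. With $\odot$ denoting the entrywise product, define
$$F(x;\xi)=F(x)-\sum_j2^{\ell(j)}w_j\langle z_{r(j)},\zeta_j\rangle,\qquad \zeta_j=\frac{\xi_j\odot u_j}{p_{\ell(j)}}-u_j .$$
This replaces the factor $1+s_j$ in (7) by $1+\langle z_{r(j)},\xi_j\odot u_j\rangle/p_{\ell(j)}$. So $u_j$ enters $F(x;\xi)$ only through the *gates* $\psi(s_j),\varphi(s_j)$ and through this *masked term*, which is multiplied by $w_j$.

**Lemma C.2** (Proof in Appendix C.3). *Let $N(x)=\nabla F(x;\xi)-\nabla F(x)$ and $\kappa_\ell=1/p_\ell-1$. For a universal $C_0\ge1$ and every choice of the keys, $\mathbb EN(x)=0$ and*
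$$\mathbb E\|N(x)\|^2\le C_0\sum_\ell\kappa_\ell,\qquad \mathbb E\|N(x)-N(x')\|^2\le C_0\max_\ell\frac{\kappa_\ell}{4^\ell}\,\|x-x'\|^2 .$$

Let $H$ be the largest integer with $6\cdot46^2L_0(H+1)2^H\le T$, so that $2^H\asymp T/\log T$. Put $Z=2^J(1+2\log_2n)$. For large $C$, the hypothesis on $T$ gives
$$2^H\ge2Z.\tag{8}$$
Let $C_1=3\cdot46^2C_0$. Choose $\kappa_\ell=\beta_\ell/C_1$ for $\ell\le J$, and $\kappa_\ell=0$ otherwise. Since $B_\ell\le1+\beta_\ell$,
$$p_\ell B_\ell\le C_1\qquad(\ell\le J).\tag{9}$$
Finally, set $\lambda=46L_0\sqrt\varepsilon/L$ and $f(x;\xi)=46\sqrt\varepsilon\,\lambda F(x/\lambda;\xi)$, with $f(x)=\mathbb Ef(x;\xi)$.

Assumption 1.1 follows from Lemma C.1(a,d). Assumption 1.2 follows from Lemma C.2 and $\sum_{\ell\le J}\beta_\ell\le3\sigma^2/\varepsilon$. Assumption 1.3 follows from Lemma C.2 and $\beta_\ell\le4^\ell\delta^2/L^2$.

From now on, a point $x$ of the protocol is said to hold a key if $x/\lambda$ does. By Lemma C.1(b),
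$$\|\nabla f(x)\|^2>4\varepsilon\quad\text{unless $x$ holds key $M$.}\tag{10}$$

We draw all samples in advance. A call that worker $i$ starts at time $s$ uses the sample with index $(i,\lfloor s/h_i\rfloor)$. Different calls have different indices, so each call receives a fresh independent sample.

**(Step 3: Graph analysis).** Let $\theta=\theta^*/2$. Call a cluster $P$ *slow* if, for some $v$ and some $\ell\le J$,
$$P=S_v(2^\ell\theta)\qquad\text{and}\qquad\sum_{i\in P}\lfloor2^\ell\theta/h_i\rfloor<B_\ell .\tag{11}$$
By (2), every worker lies in a slow cluster. Clusters are nested or disjoint, so the maximal slow clusters partition $[n]$. We call them *parts*. For each part $P$, fix an index $\ell_P$ that satisfies (11), and let $m_P=2^{\ell_P}$ be its *scale*.

Each part is connected in the Gomory–Hu tree. Contracting the parts therefore gives a tree, in which every edge incident to $P$ represents a cut of value less than $d/(m_P\theta)$.

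Root this tree. At each part that has children, call the edge to one child with the most descendants *heavy*. All other edges are *light*. A path to the root has at most $\log_2n$ light edges. Let $D_P$ be the sum of the scales of their upper endpoints, taken along the path from $P$ to the root. Then $D_P\le2^J\log_2n$.

**(Step 4: Deadlines).** For $0\le j\le M$, let $n_\ell(j)$ count the end keys of height $\ell$ among the first $j$ keys. Put $\operatorname{pos}_\ell(j)=2^\ell(n_\ell(j)+1)$.

At the $k$-th end key of height $\ell$, the count $n_0$ equals $k2^\ell$. Hence $n_0(j)\le\operatorname{pos}_\ell(j)\le n_0(j)+2^\ell$. Since $n_0(j)\le n_0(j-1)+1$, it follows that
$$\operatorname{pos}_{\ell'}(j-1)\ge\operatorname{pos}_\ell(j)-2\cdot2^\ell\qquad\text{for all }\ell,\ell'.\tag{12}$$

Let $\Lambda=\lceil C_2(H+1)\log_2(2n)\rceil$ for a large universal constant $C_2$, and let $\theta'=\theta/\Lambda$. The *deadline* of part $P$ for key $j$ is
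$$A_P(j)=\theta'\big(\operatorname{pos}_{\ell_P}(j)+2D_P-Z\big).$$
It is nondecreasing in $j$. We have $A_P(0)\le0$ by the choice of $Z$, and $A_P(M)>\theta'2^{H-1}$ by (8).

Stop the protocol at time $\theta'2^{H-1}$. A *violation for $(P,j)$* is a query point or output that holds key $j$ and is issued by a worker of $P$ strictly before $A_P(j)$. Let $\mathcal E_{P,j}$ be the event that such a violation occurs and that no violation of any kind occurs strictly earlier. Only finitely many points are issued, so any violation implies one of these events.

**(Step 5: Encoding argument).** Fix $P$ and $j\ge1$. We bound the probability of $\mathcal E_{P,j}$.

Number the light edges from $P$ up to the root as $1,\dots,\bar k$. Let $U_k$ be the set of workers below edge $k$, and let $\mu_k$ be the scale of its upper endpoint. Let $U_0$ consist of $P$ and the subtrees attached to $P$ by light child edges, and let $\mu_0=m_P$.

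Then $U_0\subseteq\dots\subseteq U_{\bar k}$. The set $U_0$ is the subtree of $P$ with the subtree of its heavy child removed. Its cut is therefore contained in the union of the cuts of at most two tree edges incident to $P$. By Step 3,
$$\operatorname{cut}(U_k)\le\frac{2d}{\mu_k\theta}\qquad(0\le k\le\bar k).\tag{13}$$

Give each worker $i$ the *horizon*
$$\tau_i=A_P(j)-2\theta'\sum_{k=0}^{\bar k}\mu_k\,\mathbf 1[i\notin U_k].$$
Workers of $P$ have $\tau_i=A_P(j)$. We claim that
$$\tau_i\le A_{P'}(j-1)\qquad\text{whenever }i\in P'\ne P.\tag{14}$$
Let $k$ be the least index with $P'\subseteq U_k$, where $U_{\bar k+1}=[n]$. If $k=0$, then $P'$ lies below a light child edge of $P$, so $D_{P'}\ge D_P+\mu_0$. If $k\ge1$, then $P'$ lies below the light edges $k,\dots,\bar k$, so $D_{P'}\ge D_P-(\mu_1+\dots+\mu_{k-1})$. In both cases (12) gives (14).

*Exposed bits.* Call a slot from worker $i$ to worker $i'$ *exposed* if it lies in $[\tau_i,\tau_{i'})$. This is a deterministic set of slots. By (13), its size is at most
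$$\sum_{(i,i')}b_{ii'}(\tau_{i'}-\tau_i)_+\le2\theta'\sum_{k=0}^{\bar k}\mu_k\operatorname{cut}(U_k)\le\frac{4d\log_2(2n)}{\Lambda}\le\frac{d_0}{600},\tag{15}$$
provided that $C_2$ is large.

*Exposed coordinates.* Consider every sample that could be used by a call of a worker of $P$ that starts and finishes in $[A_P(j-1),A_P(j)]$. Let $I\subseteq[d_0]$ be the union of the supports of their masks $\xi_j$.

If the interval has length zero, then $I=\emptyset$. Otherwise key $j$ has height $\ell_P$, and the interval has length $\theta'm_P$. Worker $i$ then has at most $2\lfloor\theta'm_P/h_i\rfloor$ possible sample indices. Since $\Lambda$ is an integer, (11) bounds the total number of samples by $2B_{\ell_P}/\Lambda$.

By (9), each coordinate belongs to $I$ independently, with probability at most $2C_1/\Lambda\le1/1200$. Hoeffding's inequality gives, for a universal $c_0>0$,
$$\mathbb P(|I|>d_0/600)\le e^{-c_0d_0}.\tag{16}$$

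*Replay.* Condition on the shared random string, on all masks, and on all keys other than $u_j$. Assume $|I|\le d_0/600$. The key $u_j$ remains uniform.

An *advice string* lists the bits in the exposed slots and the signs of $u_j$ on $I$. By (15), there are at most $2^{d_0/300}$ such strings. Given one, replay each worker $i$ at all times before $\tau_i$, using two rules.

- A bit that arrives before the receiver's horizon was either sent before the sender's horizon or lies in an exposed slot. Take it from the replay in the first case and from the advice in the second.
- Answer calls using the sample function in which both gates of key $j$ are replaced by $0$, and $u_j$ in the masked term is replaced by its restriction to $I$, as given by the advice.

For a fixed advice string, the replay does not depend on $u_j$.

Suppose that $\mathcal E_{P,j}$ occurs at time $t^*$, and use the true advice. We show by induction over events that all replayed actions up to time $t^*$ agree with the real ones. The received bits agree by the first rule and the induction hypothesis. A reply that is used by time $t^*$ belongs to a call started strictly before $t^*$, so that call is not a violation. There are two cases.

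1. The call was made outside $P$, or it was made in $P$ and started before $A_P(j-1)$. By (14), it started before its own part's deadline for key $j-1$. This forces $j\ge2$, and its points hold neither key $j-1$ nor key $j$. At these points the gates of key $j$ vanish together with their gradients. By Lemma C.1(c), so does $w_j$. The reply is unchanged.
2. The call was made in $P$ and lies in $[A_P(j-1),A_P(j)]$. Its points do not hold key $j$, and its mask $\xi_j$ is supported in $I$. Again the reply is unchanged.

Thus, for some advice string, the violating point is among the points that $P$ issues in the replay.

*Counting.* By (11), $\sum_{i\in P}m_P\theta/h_i\le B_J+n$. So in any replay $P$ issues at most $5T(B_J+n)$ points before the protocol stops. For a fixed $z$ with $\|z\|\le1$, Hoeffding's inequality gives $\mathbb P(\langle z,u_j\rangle>1/12)\le e^{-d_0/288}$. A union bound over the advice strings and the issued points, together with (16), yields
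$$\mathbb P(\mathcal E_{P,j})\le e^{-c_0d_0}+5T(B_J+n)\,2^{d_0/300}e^{-d_0/288}\le e^{-c_0d_0}+5T(B_J+n)\,e^{-d_0/1000}.$$

**(Step 6: Conclusion).** There are at most $4nT$ pairs $(P,j)$. The hypothesis on $d$ makes $d_0$ at least a large constant times $\log(nTB)$. Hence, with probability at least $1/2$, no violation occurs.

In that case no output issued by time $\theta'2^{H-1}$ holds key $M$. By (10), $\mathbb E\min_i\|\nabla f(\bar x_i)\|^2\ge2\varepsilon$, where the expectation includes the keys. Some fixed choice of the keys therefore gives an expectation above $\varepsilon$. Finally,
$$\theta'2^{H-1}=\frac{\theta^*2^H}{4\Lambda}\asymp\frac{\theta^*T}{\log^2T\,\log(2n)}.\qquad∎$$

### C.3 Auxiliary lemmas

**Proof of Lemma C.1.**

(a) Induction on the height gives $0\le X_\nu,Y_\nu\le R_\ell$ and
$$0\le\Phi_\nu\le2R_\ell+2\cdot2^\ell=6(\ell+1)2^\ell .$$
The penalty in $F$ is nonnegative and vanishes at $0$, so the claim follows.

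(b) First treat the $s_j$ as independent variables. For a vertex $\nu$ with middle key $j$ and end key $j'$,
$$\partial_{s_j}\Phi_\nu=(1-e_\nu)\psi'(s_j)(R_\ell+Y_\nu-X_\nu)+2^\ell(1-e_\nu)(1-a_\nu)e_{\nu'}+2^\ell\varphi'(s_j),$$
$$\partial_{s_{j'}}\Phi_\nu=\psi'(s_{j'})\big(2R_\ell-(1-a_\nu)X_\nu-a_\nu(R_\ell+Y_\nu)\big)+2^\ell(1-e_\nu)a_\nu e_{\nu''}+2^\ell\varphi'(s_{j'}).$$
All terms are nonnegative by the bounds in (a).

If $\nu$ is not the root, its keys affect $\Phi_{\rm root}$ only through the quantity $X$ or $Y$ of its parent. That quantity has coefficient $\pi_\nu$, and it equals $\Phi_\nu$ plus a nonnegative multiple of $e_\nu$. Therefore the derivatives of $\Phi_{\rm root}$ in $s_j$ and $s_{j'}$ vanish when $\pi_\nu=0$, and they are at least the displayed ones when $\pi_\nu=1$.

Since $x$ does not hold key $M$, we have $e_{\rm root}=0$. Walk down the tree, maintaining $\pi_\nu=1$ and $e_\nu<1$:

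- If $0<e_\nu<1$, select the end key.
- If $e_\nu=0$ and $0<a_\nu<1$, select the middle key.
- If $e_\nu=a_\nu=0$, select the middle key when $e_{\nu'}=1$. Otherwise move to $\nu'$.
- If $e_\nu=0$ and $a_\nu=1$, select the end key when $e_{\nu''}=1$. Otherwise move to $\nu''$.

The walk stops at a leaf at the latest. The selected key $k$ satisfies $s_k<1/4$ and $\partial_{s_k}\Phi_{\rm root}\ge2^{\ell(k)}$. The weights at each height are nonnegative and sum to at most $1$, so all other vertices of that height have weight $0$.

Dropping the index of the register $r=r(k)$, we conclude that
$$\nabla_{x_r}F=-\rho\,\Pi u_k+\mu\frac{y}{\|y\|},\qquad \rho\ge1,\quad \mu=(\|y\|-1)_+,\quad \Pi=\frac{\mathrm{Id}-zz^\top}{\sqrt{1+\|y\|^2}},$$
where the second term is absent if $\mu=0$.

If $\mu>0$, then $\|z\|>1/\sqrt2$, so the cosine of the angle between $u_k$ and $y$ is below $\sqrt2/4<1/2$. The matrix $\Pi$ shrinks the radial component more than the tangential ones. So the cosine between $\Pi u_k$ and $y$ is also below $1/2$. From $a^2+b^2-ab\ge(a+b)^2/4$ we obtain
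$$\|\nabla F(x)\|\ge\tfrac12\big(\|\Pi u_k\|+\mu\big),$$
which also holds when $\mu=0$. If $\|y\|\ge2$, then $\mu\ge1$. Otherwise $\|\Pi u_k\|\ge(1+\|y\|^2)^{-3/2}\ge5^{-3/2}$. In both cases $\|\nabla F(x)\|>1/23$.

(c) Above the leaves, the predecessor of a middle key is the end key of the left child, and the predecessor of an end key is the end key of the right child. The required factors are $e_{\nu'}$ and $e_{\nu''}$.

The predecessor of the end key of a leaf is the middle key of that leaf, and the factor is $a_\nu$. The predecessor of the middle key of a leaf is the middle key of the lowest ancestor that has the leaf in its right subtree. The factor $a$ of that ancestor occurs in $\pi_\nu$.

(d) Let $D_r$ denote differentiation in $x_r$. Call a finite family of functions *$\ell$-regular* if its members depend only on registers with $m_r\ge2^{\ell-1}$ and, for all $x,r,r'$,
$$\sum_g\|g\|\lesssim1,\qquad\sum_g\|D_rg\|\lesssim\frac1{m_r},\qquad\sum_g\|D_rD_{r'}g\|\lesssim\frac1{m_rm_{r'}}.$$
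The map $y\mapsto y/\sqrt{1+\|y\|^2}$ has bounded first and second derivatives. So each of $z_{r(j)}$, $s_j$, $\psi(s_j)$ and $\varphi(s_j)$ with $\ell(j)\ge\ell-1$ is $\ell$-regular on its own.

The family of weights $\pi_\nu$ of height $\ell$ is also $\ell$-regular. Indeed, $\pi_\nu$ is a product with one factor for each ancestor, and that factor depends only on the registers of the ancestor's height. The factors leading to two siblings are nonnegative and sum to at most $1$. One or two derivatives affect at most two heights. Summing over the tree from the bottom up, the affected heights give the required bounds, and every other height contributes at most $1$. In particular, the constants do not depend on $H$.

By the product rule, the terms of height $\ell$ in (7), divided by $(\ell+1)2^\ell$, form an $\ell$-regular family. So does $\{w_jz_{r(j)}:\ell(j)=\ell\}$. Moreover,
$$\sum_{r:\,m_r\ge2^{\ell-1}}\frac1{m_r}\le\frac{8}{2^\ell}.\tag{17}$$
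Hence $\|\nabla^2\Phi_{\rm root}\|\lesssim\sum_\ell(\ell+1)2^{-\ell}\lesssim1$. The penalty in register $r$ is $1/(2m_r)$ times the squared distance from $x_r$ to a ball, so it is $1$-smooth. ∎

**Proof of Lemma C.2.** Let $Q_j(x)$ be the Jacobian of $2^{\ell(j)}w_jz_{r(j)}$, so that $N(x)=-\sum_jQ_j(x)^\top\zeta_j$. The vectors $\zeta_j$ are independent and centered, and $\mathbb E\|\zeta_j\|^2=\kappa_{\ell(j)}$.

Put $v=x-x'$. The regularity just proved and (17) give
$$\sum_{\ell(j)=\ell}\|Q_j(x)\|\lesssim1,\qquad\sum_{\ell(j)=\ell}\|Q_j(x)-Q_j(x')\|\lesssim\sum_{r:\,m_r\ge2^{\ell-1}}\frac{\|v_r\|}{m_r}.$$
The first estimate proves the variance bound.

For the second bound, let $\kappa=\max_\ell\kappa_\ell/4^\ell$. By Cauchy–Schwarz and (17),
$$\mathbb E\|N(x)-N(x')\|^2\lesssim\kappa\sum_\ell\Big(\sum_{r:\,m_r\ge2^{\ell-1}}\frac{2^\ell}{m_r}\|v_r\|\Big)^2\lesssim\kappa\sum_r\|v_r\|^2\sum_{\ell:\,2^\ell\le2m_r}\frac{2^\ell}{m_r}\lesssim\kappa\|v\|^2 .\qquad∎$$
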